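# Envy drives dense mean-field societies to the edge of class stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gros's shopping trouble model, identical agents who compete for options and compare rewards split into two classes. In simulations the lower class receives the fraction $e^{-\kappa/\varepsilon}$ of the mean reward, where $\kappa$ measures competition and $\varepsilon$ envy. We show that stability gives only an inequality: large societies with enough good options have stable class states over a whole interval of class sizes, and the observed law marks its endpoint. We then prove that the dynamics finds this endpoint, in the mean-field limit of many agents per option followed by the limit of many options. Initial strategies have independent weights with a nonincreasing density and finite mean. Above an explicit threshold of envy, the society converges to two reward classes whose limiting sizes and rewards are those of the marginally stable state. This holds for a class of concave comparison functions and every positive memory time, provided the psychological payoff enters the comparison with weight below one. It also holds for the mean-field version of the original instantaneous rules with migration, where it yields Gros's formulas. The dynamics at a fixed number of agents per option remains open.

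## 1. Background

When a society of equals splits into classes, what decides how many end up at the top? Gros [1] found numerically that envy divides identical competing agents into an upper class playing pure strategies and a lower class sharing one mixed strategy. His expressions for the class rewards rest on the relation

$$R_{\rm L}=e^{-\kappa/\varepsilon}\,\bar R \tag{1}$$

between the lower class reward and the mean reward. The utilities of the options do not appear in (1), which is the basis for his conclusion that stratified societies resist political control. He later suggested that the phenomenon extends to other models built on the same principles [2], and observed it when incomes are compared instead of rewards [3]. These studies contain no proof that the dynamics produces classes.

In [1], relation (1) is obtained by equating two payoffs and dividing by the probability with which a lower class agent picks an option. The two payoffs differ by a multiple of this small probability whether or not (1) holds, and equilibrium does not force them to be equal. Gros notes that the equality can be enforced only during the transient. We show that (1) fails in a continuum of stable states, so its explanation has to be dynamical.

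Continua of unequal steady states are known in economics [4] and in globally coupled systems [5,6]. Ku, Girvan and Ott [6] found that slowly changing a parameter can select marginally stable cluster sizes. That systems may reach a stability boundary without tuning is the idea of self-organized criticality [7] and of marginal stability in glasses [8]. Here we prove such a selection, for a mean-field society with fixed parameters and no noise.

The mechanism is as follows. While (1) is exceeded, generalists tend to specialize. Each new specialist raises the mean reward and so weakens this tendency for the rest. The difficulty is to exclude an overshoot, in which many agents specialize at once. We do so with an estimate, uniform in time, on the fraction of agents between the classes. Its ingredients include the classical solution of hyperbolic growth [9] and the comparison principle for cooperative systems [10].

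## 2. Model

There are $M$ agents and $N$ options with utilities $v_i$. Agent $\alpha$ has a strategy $p^\alpha$, which is a probability vector, and a reward $R^\alpha>0$. The mean reward is $\bar R$. The payoff of option $i$ is

$$E_i^\alpha=v_i-\kappa\sum_{\beta\ne\alpha}p_i^\beta+p_i^\alpha\,\phi(R^\alpha/\bar R),\qquad \kappa>0 .$$

The comparison function $\phi\in C^2(0,\infty)$ is concave, with $\phi'>0$, $\phi(1)=0$ and $\phi(r)/r\to0$ as $r\to\infty$. We assume that $\phi(r_*)=-\kappa$ for some $r_*\in(0,1)$. The choice in [1] is $\phi=\varepsilon\log$, for which $r_*=e^{-\kappa/\varepsilon}$.

Write $n=\sum_\alpha p^\alpha$, $w=v-\kappa n$, $s^\alpha=\sum_i(p_i^\alpha)^2$ and $P(p)=\operatorname{diag}(p)-pp^{\mathsf T}$. For $\omega\in[0,1]$ put

$$a(R,B)=\kappa+\phi(R/B),\qquad h(R,B)=\kappa+\omega\,\phi(R/B).$$

With $a^\alpha,h^\alpha$ evaluated at $(R^\alpha,\bar R)$ we have $E^\alpha=w+a^\alpha p^\alpha$. The dynamics is

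$$\dot p^\alpha=P(p^\alpha)\,(w+a^\alpha p^\alpha),\qquad \tau\dot R^\alpha=p^\alpha\cdot w+h^\alpha s^\alpha-R^\alpha. \tag{2}$$

The first equation is the continuous-time replicator equation. The second averages, over a memory time $\tau$, the income $p^\alpha\cdot w+\kappa s^\alpha$ plus the share $\omega$ of the psychological payoff. Three cases are of particular interest.

- For $\omega=1$ and $\tau=0$, rewards solve the self-consistency equation of [1].
- For $\omega=0$, incomes are compared, as proposed in [3].
- For $\omega=1/2$ and $\phi=2\varepsilon\log$, stationary rewards obey the equation of [1], but agents respond to the marginal value of the psychological term.

A *class state* is a Nash state in which at least two agents share a mixed strategy $\pi$ and a reward $R_{\rm L}\le\bar R$, while all others play pure strategies. Nash states and stability are defined in Sect. 4.8.

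The *base level* $W$, assumed positive, is the payoff left when crowding has equalized the options:

$$\sum_i(v_i-W)_+=\kappa M .$$

For $B\ge W$, the function $R\mapsto W+h(R,B)-R$ is concave and tends to $-\infty$. It is positive at $R=B$ if $B<W+\kappa$, and at $R=W$ if $h(W,B)>0$. In either case its largest zero $U(B)$ exceeds $W$, and $\partial_Rh<1$ there. Since $\partial_Bh\le0$, the function $U$ is continuous and nonincreasing. Hence

$$F(B)=\frac{B-W}{U(B)-W}$$

is strictly increasing, with $F(B)<1$ for $B<W+\kappa$. If a fraction $F(B)$ of agents receives $U(B)$ and the rest receives $W$, the mean reward is $B$.

Put $B_*=W/r_*$. We call envy *strong* if $B_*<W+\kappa$, and then set $U_*=U(B_*)$ and $f_*=F(B_*)\in(0,1)$. For $\phi=\varepsilon\log$, strong envy means

$$\varepsilon>\varepsilon_c=\frac{\kappa}{\log(1+\kappa/W)} . \tag{3}$$

## 3. Results

### 3.1. Stability leaves the class sizes open

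**Theorem 1.** *Let $\tau>0$ and $0\le\omega\le1$.*

*(a) For any $M$, $N$ and utilities, a class state with $R_{\rm L}>r_*\bar R$ is linearly unstable.*

*(b) Consider societies with $M\to\infty$, uniformly bounded utilities and base levels $W_M\to W>0$. Let $B_*<B<W+\kappa$, and suppose that at least $F(B)M$ options have $v_i\ge W_M+\kappa$. For large $M$ there is a stable class state with $\lfloor F(B)M\rfloor$ upper class agents. Their rewards tend uniformly to $U(B)$, and $R_{\rm L}/\bar R\to W/B<r_*$.*

Take, for example, the parameters of [1]: a parabolic utility, $M=N$, $\kappa=0.3$, $\varepsilon=0.8$ and $\omega=1$. Then $W\approx0.413$ and $f_*\approx0.195$, and every upper class share between $20\%$ and $53\%$ is stable in a large society. The simulation in [1] ended with 20 upper class agents out of 100, at the lower end of this range.

### 3.2. Dense societies

Let the initial strategies be independent copies of $p_i(0)=X_i/\sum_jX_j$. Throughout, the weights $X_i$ are independent, with a common nonincreasing density $\varrho$ on $(0,\infty)$ and finite mean. This includes the uniform weights used in [3], and exponential weights, which give the flat distribution on the simplex. For $\tau>0$ all initial rewards equal $W$.

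Fix $N\ge2$ and let $M\to\infty$, with

$$v_i=W+\kappa M/N+\tilde v_i,\qquad \sum_i\tilde v_i=0,\qquad \max_i|\tilde v_i|=o(M). \tag{4}$$

Thus any fixed utility function is allowed, up to a constant that offsets the mean crowding. The limit is the *mean-field equation*

$$\dot p_i=a(R,\bar R)\,p_i(p_i-s),\qquad \tau\dot R=W+h(R,\bar R)\,s-R,\qquad \bar R=\mathbb E R, \tag{5}$$

where $s=\sum_ip_i^2$ and the expectation is over the initial weights.

**Proposition 2.** *Let $\tau>0$, assume (4), and suppose that (5) has a solution on $[0,T]$ with rewards bounded and at least $W$. Pair each agent of (2) with the solution of (5) having the same initial weights. Their distance tends to zero in probability as $M\to\infty$, uniformly over the agents and over $[0,T]$.*

### 3.3. The critical state is selected

**Theorem 3.** *Consider (5) with $\tau>0$ and the initial data of Sect. 3.2.*

*(a) Let $B_*>W+\kappa$ and $0\le\omega\le1$. The solution is global, and almost every agent converges to a pure strategy with reward $W+\kappa$.*

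*(b) Let $B_*<W+\kappa$ and $0\le\omega<1$. For all large $N$ the solution is global and almost every agent converges as $t\to\infty$. A fraction $f_N$ converges to pure strategies with a common reward $R_{\rm U}$. The rest converges to the uniform strategy with a common reward $R_{\rm L}$. As $N\to\infty$, the final states satisfy*

$$f_N\to f_*,\qquad R_{\rm U}\to U_*,\qquad R_{\rm L}\to W,\qquad R_{\rm L}/\bar R\to r_* .$$

The threshold is therefore sharp. Below it no classes survive. Above it exactly two do, and the society ends on the stability boundary of Theorem 1. The limits depend neither on the memory time nor on $\varrho$, and the ratio $r_*$ is also independent of $W$ and $\omega$.

### 3.4. The original rules

Now let $\phi=\varepsilon\log$, $\omega=1$, $\tau=0$ and $\varepsilon>\varepsilon_c$. The reward in (5) is $R=\mathcal R(s,\bar R)$, where $\mathcal R(s,B)$ is the largest positive root of

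$$R=W+\varepsilon s\log\frac{R}{r_*B}. \tag{6}$$

When there are two roots, this is the one that is stable under relaxation at fixed $s$ and $B$.

Put $s_c=W/\varepsilon$, which is less than one by (3). For $B>B_*$, equation (6) has no root when $s$ lies in an open interval around $s_c$, the *gap*. As in [1], agents without a positive reward migrate.

In a *solution with migration*, the agents present follow the strategy equation of (5) with $R=\mathcal R(s,\bar R)$, and $\bar R$ is their mean reward. An agent may leave, permanently, only at a moment when $\bar R\ge B_*$ and its $s$ lies in the closure of the gap or within a tolerance $\mu\ge0$ of $s_c$.

**Theorem 4.** *In this setting there is $\mu_0>0$ such that, for $0\le\mu\le\mu_0$ and large $N$, every global solution with migration has the following properties. Here $o(1)$ refers to $N\to\infty$.*

*(a) A fraction $o(1)$ leaves. The strategies and rewards of the others converge, and $\bar R(t)\to B_\infty$ with $B_*\le B_\infty\le B_*+o(1)$.*

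*(b) A fraction $f_*+o(1)$ converges to pure strategies with a common reward $U_*+o(1)$. The remaining agents reach a common reward $W+o(1)$. If $B_\infty>B_*$, their strategies become uniform.*

*For each $\mu\in(0,\mu_0]$, a global solution exists when $N$ is large.*

Here $U_*-W=\varepsilon\log(U_*/W)$. Eliminating $U_*$ gives

$$W=\frac{\varepsilon f_*}{e^{\kappa/\varepsilon}-1}\,\log\left(1+\frac{e^{\kappa/\varepsilon}-1}{f_*}\right).$$

This is the equation for the class size that was proposed in [1] as an approximation for large envy. In the present limit it is exact for every $\varepsilon>\varepsilon_c$.

## 4. Methods

### 4.1. Stability of class states

We prove Theorem 1. Vary the strategies within their supports. On the support of $\pi$ the payoff $w+a_{\rm L}\pi$ is constant, and $P=P(\pi)$ is positive definite on vectors of sum zero. Linearizing (2) for a lower class agent gives

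$$\begin{aligned}
\delta\dot p^\alpha&=P\,(a_{\rm L}\delta p^\alpha-\kappa\,\delta n+\delta a^\alpha\pi),\\
\tau\,\delta\dot R^\alpha&=(2h_{\rm L}-a_{\rm L})\,\pi\cdot\delta p^\alpha-\kappa\,\pi\cdot\delta n+|\pi|^2\delta h^\alpha-\delta R^\alpha .
\end{aligned}\tag{7}$$

For an upper class agent at option $i$ it gives $\tau\,\delta\dot R^\alpha=-\kappa\,\delta n_i+\delta h^\alpha-\delta R^\alpha$.

*Part (a).* Here $-\kappa<\phi(R_{\rm L}/\bar R)\le0$. Hence $a_{\rm L}>0$ and $2h_{\rm L}-a_{\rm L}=\kappa+(2\omega-1)\phi>0$.

Perturb two lower class agents by $(q,y)$ and $(-q,-y)$. These perturbations form an invariant subspace on which $\delta n=0$ and $\delta\bar R=0$. With $\gamma=\partial_Ra>0$, the restriction of (7) is self-adjoint for the inner product

$$q\cdot P^{-1}q'+\frac{\gamma\tau}{2h_{\rm L}-a_{\rm L}}\,yy' .$$

Its quadratic form at $(q,0)$ is $a_{\rm L}|q|^2>0$, so it has a positive eigenvalue.

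*Part (b).* Put $m=\lfloor F(B)M\rfloor$ and $L=M-m$. Place $m$ agents on distinct options with $v_i\ge W_M+\kappa$, and let $m_i\in\{0,1\}$ mark these options.

Let $h_R<1$ and $h_B\le0$ be the derivatives of $h$ at $(U(B),B)$. For $\operatorname{Re}z\ge0$ define an operator on $\mathbb C^M$ by

$$(J_zy)^\alpha=\begin{cases}(1+\tau z)\,y^\alpha&\text{in the lower class},\\ (1+\tau z-h_R)\,y^\alpha-h_B\,\bar y&\text{in the upper class}.\end{cases}$$

Its inverse is bounded in the supremum norm, uniformly in $M$ and $z$. Indeed, one solves first for the lower components, then for the upper class mean, and then for each upper component. The coefficient of the upper class mean has real part at least $1-h_R$.

To construct the state, take trial rewards near $W$ for the lower class, all equal, and near $U(B)$ for the upper class. Since $B>B_*$, the number $a_{\rm L}$ is negative and bounded away from zero. The lower class Nash condition is solved by

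$$\pi_i=\frac{(v_i-\kappa m_i-\lambda)_+}{\kappa L+|a_{\rm L}|},\qquad\sum_i\pi_i=1 .$$

The numerators sum to $\kappa L$ at $\lambda=W_M$, and their sum grows at rate at least $m$ as $\lambda$ decreases. Thus $0<W_M-\lambda\le|a_{\rm L}|/m$. It follows that $\max_i\pi_i=O(1/M)$, that the support contains the marked options, and that $w_i=W+o(1)$ on the support.

The stationary reward equations therefore read

$$R_{\rm L}=W+o(1),\qquad R^\alpha=W+h(R^\alpha,\bar R)+o(1),$$

with errors that are uniform and continuous in the trial rewards. Without the errors, the linearization at the central trial rewards is $J_0+o(1)$, with a uniformly quadratic remainder. After multiplication by $J_0^{-1}$, Brouwer's theorem gives a solution within distance $o(1)$. The upper class Nash condition holds because $\max_iw_i\le W+o(1)$ and $a(U(B),B)>\kappa$.

Suppose that the linearization has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. For $c>0$ we have $\|(z+cP)^{-1}P\|\le1/c$, the inverse being taken on vectors of sum zero. Apply this to the sum over $\alpha$ of the first line of (7), and then to each agent:

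$$|\delta n|\le\frac{|\pi|\,\|\delta a\|_\infty}{\kappa},\qquad|\delta p^\alpha|\le\frac{2|\pi|\,\|\delta a\|_\infty}{|a_{\rm L}|}.$$

Now $|\pi|=O(M^{-1/2})$ and $\|\delta a\|_\infty\le C\|\delta R\|_\infty$. The reward equations thus give $\|J_z\delta R\|_\infty=o(1)\|\delta R\|_\infty$. For large $M$ this forces $\delta R=0$ and then $\delta p=0$, a contradiction. ∎

### 4.2. Large numbers of agents

We prove Proposition 2 by the usual coupling [11], with an extra estimate for the fast variable $u=w-W\mathbf 1$. By (4), $u$ has sum zero and $|u(0)|/M\to0$ in probability. It obeys

$$\dot u=-\kappa M(Au+g),\qquad A=\frac1M\sum_\alpha P(p^\alpha),\qquad g=\frac1M\sum_\alpha a^\alpha P(p^\alpha)p^\alpha .$$

The law of the solution of (5) is invariant under permutations of the options. Hence $\mathbb E[aP(p)p]=0$. Also, $\mathbb EP(p)$ acts on vectors of sum zero as the scalar $(1-\mathbb Es)/(N-1)$, which is at least some $2c>0$ on $[0,T]$.

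Let $d(t)$ be the largest distance between paired agents. Let $\epsilon_M$ be the largest error on $[0,T]$ in the sample means of $R$, $P(p)$ and $aP(p)p$ over the $M$ mean-field copies. By the law of large numbers and equicontinuity, $\epsilon_M\to0$ in probability.

As long as $d+\epsilon_M$ is below a small constant, we have $A\ge c$ on vectors of sum zero and $|g|\le C(d+\epsilon_M)$. Consequently

$$c\int_0^t|u|\le\frac{|u(0)|}{\kappa M}+C\int_0^t(d+\epsilon_M),\qquad d(t)\le C\int_0^t(d+\epsilon_M+|u|).$$

Gronwall's inequality gives $d\le C_T(\epsilon_M+|u(0)|/M)$. With probability tending to one, the smallness condition therefore persists up to time $T$. ∎

### 4.3. The path of one agent

Give each agent of (5) the clock $\sigma(t)=\int_0^ta\,dt'$. Its strategy then follows $dp_i/d\sigma=p_i(p_i-s)$.

Label the options so that $x=X_1$ is the agent's largest weight, which is almost surely unique. For $S<1/x$ put

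$$\xi_i=\frac{X_i}{1-SX_i},\qquad Z=\sum_i\xi_i,\qquad p_i=\frac{\xi_i}Z,\qquad\sigma=-\sum_i\log(1-SX_i). \tag{8}$$

Since $d\xi_i/dS=\xi_i^2$ and $d\sigma/dS=Z$, this is the solution for all real $\sigma$. The strategy becomes pure as $\sigma\to\infty$ and uniform as $\sigma\to-\infty$. Its largest entry is always $p_1$, and

$$p_1^2\le s<p_1,\qquad 0<\frac d{d\sigma}\log\frac{p_1}{1-p_1}=\frac{p_1-s}{1-p_1}\le1. \tag{9}$$

Moreover $ds/d\sigma=2V>0$, where $V=\sum_ip_i^2(p_i-s)=\sum_ip_i(p_i-s)^2$.

**Lemma 5.** *With $\sigma$ and the other weights fixed, $\partial_xs>0$ and $\partial_xp_1\ge p_1^2(1-p_1)^2Z/x^2$.*

*Proof.* Let $D=x\partial_x$ and $y=S\xi_1$, so that $1+y=\xi_1/x>0$. From $D\sigma=0$ we get $DS=-Sp_1$, and hence $D\log\xi_i=(1+y)\delta_{i1}-yp_i$. Therefore

$$Dp_1=p_1\big[(1+y)(1-p_1)-y(p_1-s)\big],\qquad Ds=2\big[(1+y)p_1(p_1-s)-yV\big].$$

We have $0<p_1-s\le p_1(1-p_1)$ and $0<V\le p_1(p_1-s)$. For either sign of $y$, these bounds give $Ds>0$ and $Dp_1\ge p_1(1-p_1)^2(1+y)$. Finally, $1+y=p_1Z/x$. ∎

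### 4.4. Absence of a middle class

Call a measurable symmetric function $\sigma(X)$ *ordered* if it is nondecreasing in the largest weight when the other weights are fixed.

**Lemma 6.** *For each $\eta>0$, we have $\mathbb P(\eta\le p_1\le1-\eta)\to0$ as $N\to\infty$, uniformly over all ordered clocks.*

*Proof.* Let $x>Y_1>Y_2>\cdots$ be the ranked weights. Put $G(y)=\int_y^\infty\varrho$ and $\Gamma_j=NG(Y_j)$. Fix $K>0$, and let $\mathcal G$ be the event

$$\sum_{j\le J}\frac1{1/\eta+2K\Gamma_j}>1,\qquad x\,\max\{1/\eta,\;2K\Gamma_J\}<\sum_iX_i .$$

As $N\to\infty$, the $\Gamma_j$ converge in law to the points of a unit Poisson process, starting with the second. The corresponding infinite series diverges almost surely. Also $x/\sum_iX_i\to0$ in probability, because the mean is finite. So $\mathbb P(\mathcal G)$ is arbitrarily close to one if first $J$ and then $N$ are large.

We claim that on $\mathcal G$, for every value of the clock,

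$$p_1\ge\eta\quad\Longrightarrow\quad Z>KNx^2\varrho(x). \tag{10}$$

Note that $p_1\ge\eta$ forces $S>0$, and hence $Z\ge\sum_iX_i$.

If $Y_J<x/2$, monotonicity of $\varrho$ gives $x\varrho(x)/2\le G(x/2)\le\Gamma_J/N$. Then $KNx^2\varrho(x)\le2K\Gamma_Jx<Z$.

If $Y_J\ge x/2$, suppose that (10) fails. By (8), for $j\le J$ the option with weight $Y_j$ has reciprocal probability

$$\frac1{p_1}+Z\Big(\frac1{Y_j}-\frac1x\Big)\le\frac1\eta+2KN\varrho(x)(x-Y_j)\le\frac1\eta+2K\Gamma_j .$$

These $J$ probabilities would sum to more than one. This proves (10).

Now fix all weights but the largest. The map $x\mapsto p_1(\sigma(X),X)$ is increasing, and its derivative is almost everywhere at least the partial derivative in Lemma 5. Let $I$ be the set of $x>Y_1$ for which $\mathcal G$ holds and $\eta\le p_1\le1-\eta$. By (10), the derivative is at least $\eta^4KN\varrho(x)$ almost everywhere on $I$. Since $p_1$ increases by at most one in total,

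$$N\int_I\varrho(x)\,dx\le\frac1{\eta^4K}.$$

Averaged over $N-1$ independent remaining weights, the left side is the probability that $\mathcal G$ holds and $\eta\le p_1\le1-\eta$. As $K$ is arbitrary, the lemma follows. ∎

### 4.5. Rewards follow the class sizes

Let $\tau>0$. In the variables $(\sigma,R)$, equation (5) is a locally Lipschitz differential equation for bounded measurable functions of $X$.

Fix $B_1>W$ with $h_1:=h(W,B_1)>0$, and let $t_1\le\infty$ be the first time at which $\bar R=B_1$. Until then $\dot R>0$ at $R=W$, so $\bar R\ge W$. Also $\dot R<0$ for $R>R_+:=U(W)$. Thus the solution exists up to $t_1$, with

$$W\le R\le R_+,\qquad h\ge h_1,\qquad|a|\le C, \tag{11}$$

uniformly in $N$.

Given the function $\bar R(t)$, each agent solves

$$\dot\sigma=a(R,\bar R),\qquad\tau\dot R=W+h(R,\bar R)\,s(\sigma,X)-R .$$

The derivatives $(\partial_x\sigma,\partial_xR)$ start at zero. They solve a linear system whose off-diagonal coefficients and source are nonnegative, by (11) and Lemma 5. Hence

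$$\partial_x\sigma\ge0,\qquad\partial_xR\ge0\qquad(t\le t_1). \tag{12}$$

In particular, Lemma 6 applies uniformly up to $t_1$, however large $t_1$ is.

**Lemma 7.** *Let $B:(-\infty,0]\to[W,B_1]$ be continuous and let $s\in[0,1]$ be constant. The equation $\tau\dot R=W+s\,h(R,B(t))-R$ has exactly one solution $R_s$ on $(-\infty,0]$ with values in $[W,R_+]$. If $B=fR_1+(1-f)W$ for some $f\in[0,1]$, then $B$ is constant, $R_1=U(B)$ and $f=F(B)$.*

*Proof.* Existence follows by starting at earlier and earlier times and taking a limit. Clearly $R_0=W$. For $s>0$, any such solution has $R-W\ge sh_1$. The variable $y=\log(R-W)$ obeys $\tau\dot y=sh/(R-W)-1$. By concavity, the derivative of the right side with respect to $y$ is

$$s\Big(\partial_Rh-\frac h{R-W}\Big)\le-\frac{sh_1}{R_+-W}.$$

This uniform contraction gives uniqueness.

In the second statement, $R_1$ solves an autonomous scalar equation. Its right side has the sign of $U(W+f(R_1-W))-R_1$, which is strictly decreasing in $R_1$. A bounded solution tends to a zero as $t\to-\infty$, and it cannot move away from that zero. So it is constant. ∎

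Let $\chi(t)$ be the indicator of $p_1(t)>1/2$, and put $f(t)=\mathbb E\chi(t)$.

**Lemma 8.** *As $N\to\infty$, uniformly over finite $t\le t_1$,*

$$f(t)-F(\bar R(t))\to0,\qquad\mathbb E\,\big|R-\chi\,U(\bar R)-(1-\chi)W\big|\to0 .$$

*Proof.* Take any times $t_N\le t_1$. It suffices to prove the claim along a further subsequence of any given subsequence. By Lemma 6, (9) and (11), we have $s(t)-\chi(t_N)\to0$ in probability, uniformly for $t\ge0$ in a window of any fixed length ending at $t_N$.

If $t_N$ is bounded, then $s(0)\to0$ implies $f(t_N)\to0$ and $R(t_N)\to W$ in probability, as required.

Otherwise we may assume that $t_N\to\infty$, that $f(t_N)\to f$, and, by equicontinuity, that $\bar R(t_N+\cdot)\to B$ locally uniformly on $(-\infty,0]$. Compactness and the uniqueness in Lemma 7 show that $R(t_N+\cdot)-R_{\chi(t_N)}\to0$ locally uniformly, in probability. Taking means gives $B=fR_1+(1-f)W$, and Lemma 7 applies. ∎

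### 4.6. Convergence to the critical state

We prove Theorem 3.

*Part (a).* Choose $W+\kappa<B_1<B_*$, so that $h_1>0$. Since $h>0$, Jensen's inequality gives $\tau\dot{\bar R}\le W+\kappa-\bar R$. Thus $\bar R\le W+\kappa$ and $t_1=\infty$. Moreover $a\ge a(W,W+\kappa)>0$, so almost every strategy becomes pure.

Along any times tending to infinity, the limits of the shifted rewards satisfy Lemma 7 with $f=1$. Then $B=R_1=U(B)$, which means $B=W+\kappa$.

*Part (b).* Since $h(W,B_*)=(1-\omega)\kappa>0$, every $B_1\in(B_*,W+\kappa)$ close enough to $B_*$ satisfies

$$h_1>0,\qquad r_*B_1<W+h_1/2. \tag{13}$$

**Step 1: there is no overshoot.** Fix $B_0\in(B_*,B_1)$ and $\eta\in(0,1/2)$ with $W+\kappa\eta<r_*B_0$. Suppose that $t_1<\infty$, and let $t_0$ be the last earlier time with $\bar R=B_0$.

On $[t_0,t_1]$ the region $\{p_1\le\eta,\ R\le r_*B_0\}$ is forward invariant, because $a\le0$ and $W+hs<r_*B_0$ there. By Lemmas 6 and 8, the agents with $\chi(t_0)=0$ lie in this region at time $t_0$, apart from a set of probability $o(1)$. Hence $f(t_1)\le f(t_0)+o(1)$.

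Lemma 8 now gives $F(B_1)\le F(B_0)+o(1)$, which is false for large $N$. So $t_1=\infty$. Since $B_1$ can be taken arbitrarily close to $B_*$,

$$\sup_t\bar R(t)\le B_*+o(1). \tag{14}$$

**Step 2: specialists remain specialists.** By (13), the region $\{s\ge3/4,\ R\ge W+h_1/2\}$ is forward invariant, and $a$ has a positive lower bound there.

If an agent's clock is unbounded above, the bound on $|a|$ provides a time interval of length $\tau\log3$ on which $s\ge3/4$. At its end $R-W\ge\frac34\cdot\frac23h_1=h_1/2$. The agent has then entered the region, so $\sigma\to\infty$.

**Step 3: almost every agent joins a class.** Compare two agents whose largest weights are $x<x'$ and whose other weights agree. We claim that

$$\limsup_{t\to\infty}\sigma_x>-\infty\quad\Longrightarrow\quad\sigma_{x'}\to\infty. \tag{15}$$

If $\sigma_x$ is unbounded above, this follows from (12) and Step 2. Otherwise $\sigma_x$ spends infinite total time in a compact interval. By (12), the differences between the two agents are nonnegative and obey

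$$\tau\,\Delta\dot R+\Delta R\ge h_1\big[s(\sigma_x,x')-s(\sigma_x,x)\big],\qquad\Delta\dot\sigma\ge c\,\Delta R$$

for some $c>0$. By Lemma 5 the bracket is positive, and it is bounded away from zero on the compact interval. Hence $\int\Delta R\,dt=\infty$ and $\Delta\sigma\to\infty$. So $\sigma_{x'}$ is unbounded above, and Step 2 proves (15).

For given other weights, (15) leaves at most one value of $x$ whose clock tends neither to $+\infty$ nor to $-\infty$. Almost every strategy therefore becomes pure or uniform, and $f(t)$ has a limit $f_N$.

**Step 4: there is no undershoot.** By (14) and Lemma 8, $f_N\le f_*+o(1)<1$. If $\limsup_t\bar R<B_*$, then eventually $a\ge c>0$ for all agents, which would give $f_N=1$. So $\limsup_t\bar R\ge B_*$. Lemma 8 now yields first $f_N=f_*+o(1)$, and then $\bar R(t)=B_*+o(1)$ for all large $t$.

**Step 5: the rewards converge.** Fix a large $N$. Take $t_k\to\infty$ such that $\bar R(t_k+\cdot)\to B$ locally uniformly. By Lemma 7, the shifted rewards of the two classes tend to $R_1$ and $R_{1/N}$, and

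$$B=f_NR_1+(1-f_N)R_{1/N}.$$

Thus $(R_1,R_{1/N})$ solves an autonomous planar system on $(-\infty,0]$. By Step 4 and Lemma 8, it stays within $o(1)$ of $(U_*,W)$.

As $N\to\infty$, the Jacobian of this system at $(U_*,W)$ tends to a triangular matrix with the negative eigenvalues $(\partial_Rh+f_*\partial_Bh-1)/\tau$ and $-1/\tau$. For large $N$ the system is therefore contracting, in a suitable Euclidean norm, on a fixed ball around that point. At most one solution stays in the ball for all negative times. It equals its own time shifts, so it is constant, and it does not depend on the sequence $t_k$. The rewards converge, with the stated limits. ∎

### 4.7. Instantaneous rewards and migration

We prove Theorem 4. For $\omega=1$ the order (12) is lost when $\bar R$ passes $B_*$. We use instead the monotonicity of the mean reward.

**The roots.** For $s>0$, the right side of (6) minus $R$ is strictly concave in $R$, with maximum

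$$W+\varepsilon s\Big(\log\frac{\varepsilon s}{r_*B}-1\Big)$$

at $R=\varepsilon s$. Its value at $R=W$ has the sign of $B_*-B$. This gives the following facts.

- We have $\mathcal R\ge\varepsilon s$ and $a=(\mathcal R-W)/s$. The root is nonincreasing in $B$. Where it is simple, $\partial_s\mathcal R$ has the sign of $a$.
- With $\mathcal R(0,B)=W$, the root is continuous on $[0,1]\times[W,B_*]$. For $B<B_*$ and $s>0$ it is smooth and exceeds $W$.
- The function $\mathcal R_*(s):=\mathcal R(s,B_*)$ equals $W$ on $[0,s_c]$ and increases to $U_*$ on $[s_c,1]$.
- The gap grows with $B$, stays away from $s=0$ for bounded $B$, and shrinks to $s_c$ as $B\downarrow B_*$.

Choose $0<\mu_0<\min\{s_c,1-s_c\}$ with $\mathcal R_*(s_c+\mu_0)<B_*$, and define

$$\Psi(t)=\mathbb E\big[(\mathcal R_*(s(t))-B_*)\,\mathbf 1_{\rm present}\big].$$

Monotonicity in $B$ shows that $\bar R\ge B_*$ exactly when $\Psi\ge0$, and that in this case

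$$(\bar R-B_*)\,\mathbb P(\text{present})\le\Psi. \tag{16}$$

It also shows that $W\le\bar R\le U_*$ and $R\le R_+$, so $a$ is bounded above. Along each path $\mathcal R_*(s(t))$ is nondecreasing, since $a>0$ whenever $s>s_c$.

**Before the threshold.** Let $t_0=\inf\{t:\bar R(t)\ge B_*\}$. Before $t_0$ nobody leaves. Each clock solves a scalar equation whose right side increases with $x$, by Lemma 5. The clocks are therefore ordered, and by continuity they are ordered at $t_0$ if it is finite. Lemma 6 gives, uniformly over finite $t\le t_0$,

$$\mathbb E\,\mathcal R_*(s(t))-B_*=(f(t)-f_*)(U_*-W)+o(1), \tag{17}$$

where the expectation and $f(t)$ refer to all agents. The left side is at most zero, so $f(t)\le f_*+o(1)$.

**After the threshold.** Suppose that $t_0<\infty$. Choose $\eta>0$ so that $2\eta$ lies below $1/2$, below $s_c-\mu_0$, and below the closure of the gap for $B=U_*$. An agent with $p_1\le2\eta$ then cannot leave.

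Let $\mathcal D=\{p_1(t_0)\le\eta\}$, which has probability $1-f(t_0)-o(1)$. Let $t_2$ be the supremum of the times up to which all agents in $\mathcal D$ have $p_1\le2\eta$. The upper bound on $a$ gives $t_2>t_0$. On $[t_0,t_2)$,

$$\Psi\le\mathbb P(\mathcal D)(W-B_*)+(1-\mathbb P(\mathcal D))(U_*-B_*)=(f(t_0)-f_*)(U_*-W)+o(1).$$

We have $\Psi\ge0$ at $t_0$ or at times arbitrarily soon after it. Therefore $f(t_0)=f_*+o(1)$, and (16) gives $\bar R\le B_*+o(1)$ on $[t_0,t_2)$.

For large $N$ the gap thus lies within $\mu_0$ of $s_c$, and every departure removes a negative contribution from $\Psi$. So $\Psi$ is nondecreasing and $\bar R\ge B_*$ on $(t_0,t_2)$. All agents with $s\le s_c$ then have $a\le0$. Hence $p_1\le\eta$ on $\mathcal D$ up to $t_2$, and the upper bound on $a$ forces $t_2=\infty$.

After $t_0$ no agent moves towards $s_c$. Only those within $\mu_0$ of $s_c$ at time $t_0$ can ever leave. By Lemma 6 and (9), they form a fraction $o(1)$.

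**The mean reward is monotone.** Let $t<t'$ lie both before or both after $t_0$, and put $B=\bar R(t)$. Each agent moves in the direction in which $\mathcal R(\cdot,B)$ increases. So those present at $t'$ have $\mathcal R(s(t'),B)\ge R(t)$. Those who left in between had $R(t)\le\mathcal R_*(s_c+\mu_0)<B$.

The mean of $\mathcal R(s(t'),B)$ over the agents present at $t'$ is therefore at least $B$. If $\bar R(t')<B$, their actual rewards would be at least as large, a contradiction. Thus $\bar R$ is eventually nondecreasing and has a limit $B_\infty$.

**The limit.** Suppose that $t_0=\infty$. If $B_\infty<B_*$, all strategies would become pure and $\Psi$ would become positive. So $B_\infty=B_*$ and $\Psi\to0$. By (17), $f(t)=f_*+o(1)$ for large $t$.

In both cases, an agent who stays and ever has $s>s_c$ satisfies $a\ge\varepsilon(s-s_c)$ from then on. Its strategy becomes pure, and its reward tends to $\mathcal R(1,B_\infty)=U_*+o(1)$. By the preceding estimates and Lemma 6, these agents form a fraction $f_*+o(1)$.

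The other agents who stay have $s\le s_c$ at all times. Their clocks are eventually monotone, so their strategies converge. If $B_\infty=B_*$, their rewards tend to $W$. If $B_\infty>B_*$, then eventually $a\le\varepsilon\log(B_*/\bar R)\le-c<0$. Their strategies then become uniform, and their rewards tend to $\mathcal R(1/N,B_\infty)=W+o(1)$.

**Existence.** Let $\mu>0$. For large $N$ we have $\Psi(0)<0$. While $\Psi<0$, the equation $B=\mathbb E\,\mathcal R(s,B)$ has a unique root in $(W,B_*)$. It depends locally Lipschitz continuously on the clocks in the supremum norm. This defines the evolution until $\Psi$ reaches zero.

If that happens at a finite time, remove all agents with $|s-s_c|\le\mu$. Outside this window $\mathcal R$ is smooth for $B$ in a neighbourhood of $B_*$ that does not depend on $N$. As above, $0\le\Psi\le o(1)$. The equation for the mean reward therefore has a unique root in $[B_*,B_*+o(1)]$, Lipschitz in the clocks. The remaining agents move away from the window and the bounds on $\Psi$ persist, so the solution continues for all time. ∎

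### 4.8. Terminology

**Nash state.** Following the usage of [1], this is a rest point of (2) at which no unused option offers an agent a higher payoff $E_i^\alpha$ than the options it uses.

**Stable.** A Nash state is stable if the linearization of (2), in the rewards and in the strategies within their supports, has only eigenvalues with negative real part. The remaining eigenvalues are nonpositive by the Nash condition, and negative unless an unused option is exactly tied.

**Critical.** A class structure is critical if $R_{\rm L}=r_*\bar R$. By self-organized criticality we mean that this boundary is reached without tuning. We make no claim about avalanches.

## 5. Discussion and conclusion

The reward law (1) combines two inequalities of different origin. The bound $R_{\rm L}\le r_*\bar R$ follows from stability, and it holds in every finite society for every utility function. The reverse bound fails for many stable states. In the mean-field limit it holds asymptotically because random initial strategies make agents specialize at different times, so that recruitment to the upper class stops when the instability is exhausted.

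This gives a precise form to the resistance to political control proposed in [1]. No taxes or subsidies on options can produce a stable class state in which the lower class receives more than $r_*\bar R$. In the mean-field limit with many options, a uniform subsidy paid from the start raises $W$ but leaves the limiting ratio at $r_*$, as long as $W<\kappa r_*/(1-r_*)$. Above this level, by Theorem 3(a), no classes persist.

The dynamical results have definite limits. Theorem 3 takes $M\to\infty$ first, then $t\to\infty$, then $N\to\infty$, and Proposition 2 connects it to finite societies on bounded time intervals only. Theorem 4 takes the instantaneous mean-field equation as its starting point, and existence is proved only for a positive migration tolerance. Neither theorem covers strong envy with $\omega=1$ and positive memory time, or the discrete iteration used in [1].

The main open case is a fixed ratio $M/N$. Theorem 1 applies there, but a single specialist changes the crowding of its option appreciably, and the proof of the order (12) no longer works.
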